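# Sequential Locate-Then-Edit Across Layers: Exact Batch Equivalence and Optimal Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential *locate-then-edit* is known to reproduce batch editing when every edit has a fixed key and residual. Multi-layer editors such as MEMIT violate this condition, because updating one layer changes the keys and residuals of all past edits in later layers. We give a sequential editor that handles these **cross-layer dependencies**. For ReLU and other piecewise-polynomial networks of any depth, it returns **exactly** the batch solution at every step. Under boundedness, invertibility and margin conditions, it needs only $O(\log t)$ amortized replays per edit over $t$ edits, even on adaptive, drifting streams. Its memory is $O(\sqrt{t\log\log t})$ on i.i.d. streams and $O(t^{1-\beta})$ when the drift decays as $t^{-\beta}$ with $\beta<1/2$. We prove that both memory rates are **optimal**. For smooth networks, including Transformers, constant memory gives error at most $\varepsilon/t$ whenever the drift decays polynomially. We also sharpen the known weight-growth bounds by at least the square root of the key dimension.

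## 1 Introduction

Knowledge editing corrects individual facts in a language model without retraining it. In the *locate-then-edit* (LTE) framework, the correction is a least-squares update of a few feed-forward matrices (Meng et al., 2022, 2023). Batch editing solves for all requests together, whereas a deployed model receives requests one at a time.

Liu et al. (2026, Theorem 4.1) showed that a sequential recursion recovers the batch solution at every step. Their theorem requires fixed key–residual pairs, so it covers one layer, or several layers with independent objectives. They identify cross-layer dependencies as the limitation of this guarantee, and they observe a gap to batch MEMIT experimentally. A new request moves the first edited layer, which makes every stored term of the later layers stale. Rerunning the batch editor removes the gap, but it stores and reprocesses all $t$ requests at step $t$.

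Two questions follow. (1) Can exact batch equivalence be maintained across dependent layers without reprocessing the history? (2) How much of the history must be kept?

We answer the first question with an editor that stores the least-squares statistics as *polynomials in the earlier layers' weights*. It revisits a request only when one of that request's activations may have switched. We answer the second with matching upper and lower bounds. Table 1 summarizes the results.

**Table 1.** Dependence on the stream length $t$. A replay is one evaluation of one request, and replay counts are amortized. The last four rows hold with probability $1-\delta$ under Assumption 4.1. The case $\beta=0$ allows unrestricted drift.

| Setting | Distance to batch | Replays per edit | Memory |
|---|---|---|---|
| Independent layers (Liu et al., 2026) | $0$ | $O(1)$ | $O(1)$ |
| Dependent layers, same editor | can be of order $t^{-1/2}$ (Appendix D) | $O(1)$ | $O(1)$ |
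| Dependent layers, batch rerun | $0$ | $\Theta(t)$ | $\Theta(t)$ |
| **Piecewise polynomial, i.i.d.** | $0$ | $O(\log t)$ | $\Theta(\sqrt{t\log\log t})$ |
| **Piecewise polynomial, $0\le\beta<1/2$** | $0$ | $O(\log t)$ | $\Theta(t^{1-\beta})$ |
| **Smooth, $\beta>0$** | $\le\varepsilon/t$ | $O(1)$ | $O(1)$ |
| **Smooth, $\beta=0$** | $\le\varepsilon/t$ | $O(t^\eta)$, any $\eta>0$ | $O(t)$ |

## 2 Related Work

### 2.1 Locate-Then-Edit Model Editing

ROME (Meng et al., 2022) edits one fact in one layer, and MEMIT (Meng et al., 2023) spreads a batch of facts over several layers. AlphaEdit (Fang et al., 2025) protects earlier edits through their Gram matrix. SimIE (Guo et al., 2025) simulates an ideal batch editor under invariant keys and values. RLSEdit (Wang et al., 2026) and Liu et al. (2026) obtain exact equivalence by recursive least squares, together with bounds on the weight deviation. All three equivalence results keep the pairs of past edits fixed.

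### 2.2 Streaming and Dynamic Computation

Our editor combines several existing ideas.

- Munro and Paterson (1980) find the median of a random-order stream by keeping about $\sqrt t$ items near the current median. Portnoy and Koenker (1997) aggregate observations whose residual signs are already clear.
- Recomputing only when a certificate expires is the principle of kinetic data structures (Basch et al., 1999). Comparing margins with accumulated movement is used to accelerate $k$-means (Hamerly and Drake, 2015).
- Polynomial and Taylor summaries of past data appear in Huggins et al. (2017) and Luo and Song (2020). A recent study of ReLU training summarizes fixed-pattern units by moments and stores crossing units separately (arXiv:2612.21363).

Our contribution is the every-step guarantee for the nested problem of multi-layer editing, the replay bound on adaptive streams, and the sharp memory rates. The continual-learning lower bounds of Knoblauch et al. (2020) and Chen et al. (2022) concern worst-case task sequences. Ours already applies to i.i.d. edits of one fixed network.

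## 3 Background

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of all entries of a vector, matrix or tuple, and $\|\cdot\|_2$ for the spectral norm. A request is a vector of bounded dimension. Arithmetic is exact, and memory is counted in real numbers. Constants in $O(\cdot)$ may depend on the network, the constants of Assumption 4.1, and $\delta,\varepsilon,\eta$, but not on $t$.

**Single-Layer Editing.** Let $C\succ0$ be the weighted Gram matrix of the pretrained keys. Given keys $k_i\in\mathbb R^d$ and residuals $r_i$, the batch update minimizes $\sum_i\|\Delta k_i-r_i\|^2+\operatorname{tr}(\Delta C\Delta^\top)$. It equals
$$\operatorname{sol}\Big(C+\sum_i k_ik_i^\top,\ \sum_i r_ik_i^\top\Big),\qquad \operatorname{sol}(A,B):=BA^{-1}.$$

**Cross-Layer Editing.** Let $\theta=(\Delta^1,\dots,\Delta^L)$ collect the updates of $L$ layers, and put $\theta^{<\ell}=(\Delta^1,\dots,\Delta^{\ell-1})$. When the earlier layers carry the updates $\phi$, a request $z$ has key $k^\ell(z,\phi)$ and residual $r^\ell(z,\phi)$ at layer $\ell$.

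In MEMIT, $z=(x,v)$ consists of an input and a target computed from the original model. The residual is
$$r^\ell(z,\phi)=\frac{v-h^L(x;\phi)}{L-\ell+1},$$
where $h^L$ is the hidden state after the last edited layer. Define
$$F^\ell(z,\phi)=\big(k^\ell k^{\ell\top},\,r^\ell k^{\ell\top}\big)(z,\phi),\qquad S_t^\ell(\phi)=(C^\ell,0)+\sum_{i\le t}F^\ell(z_i,\phi).$$
The batch solution $\theta_t$ for the first $t$ requests is computed layer by layer:
$$\Delta_t^\ell=\operatorname{sol}\big(S_t^\ell(\theta_t^{<\ell})\big),\qquad \ell=1,\dots,L.\tag{1}$$

## 4 Method

### 4.1 Problem Formulation

A sequential editor with outputs $\hat\theta_t$ is *batch-equivalent* if $\hat\theta_t=\theta_t$ for all $t$. By (1), it suffices to evaluate the growing sum $S_t^\ell$ at a moving point. We do this through local descriptions of the summands.

**Definition 4.1 (Local Expansion).** A network has local expansions of degree $p$ with constant $\Gamma\ge0$ if, for every $\ell,z,\phi$, one can compute a *margin* $\gamma^\ell(z,\phi)\in[0,\infty]$ and a polynomial $P$ of degree at most $p$ such that
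$$\|F^\ell(z,\psi)-P(\psi)\|\le\Gamma\|\psi-\phi\|^{p+1}\quad\text{whenever }\|\psi-\phi\|\le\gamma^\ell(z,\phi).\tag{2}$$
One such computation, or one evaluation of $F^\ell$, is a *replay*.

There are three main cases, detailed in Appendix D.

- **Independent objectives** have $p=\Gamma=0$ and infinite margins.
- **Piecewise-polynomial networks**, built from sums, products and ReLUs, have $\Gamma=0$. The margin is a lower bound on the distance to an activation switch.
- **Smooth networks** admit every degree $p$, with margin $1$ on any prescribed compact set.

Exactness will require no assumption on the stream. The cost bounds use the following conditions.

**Assumption 4.1 (Boundedness, Invertibility, Margin and Drift).** There are positive constants $\alpha,C_k,C_r^1,\dots,C_r^L,C_F,M,C_\mu$ and an exponent $\beta\in[0,\frac12]$ with the following properties. Put
$$R_j=2C_r^j/\sqrt\alpha,\qquad \Theta^\ell=\{\theta^{<\ell}:\|\Delta^j\|\le R_j\text{ for all }j<\ell\}.$$
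For all $\ell,t,z$ and all $\phi,\psi\in\Theta^\ell$:

1. **Boundedness.** $\|k^\ell(z,\phi)\|\le C_k$, $\|r^\ell(z,\phi)\|\le C_r^\ell$, and $\|F^\ell(z,\phi)-F^\ell(z,\psi)\|\le C_F\|\phi-\psi\|$.
2. **Invertibility.** $\mathbb E[k^\ell(z_t,\phi)k^\ell(z_t,\phi)^\top\mid z_{<t}]\succeq\alpha I$.
3. **Margin.** $\gamma^\ell(z,\phi)\le\gamma^\ell(z,\psi)+\|\phi-\psi\|$, and $\Pr[\gamma^\ell(z_t,\phi)\le u\mid z_{<t}]\le Mu$ for all $u>0$.
4. **Drift.** The law of $z_t$ given $z_{<t}$ is within total variation distance $C_\mu t^{-\beta}$ of a fixed law $\mu$.

Conditions 1 and 2 are cross-layer versions of Assumption 5.1 of Liu et al. (2026). Condition 1 is automatic for bounded requests and locally Lipschitz networks, since $C_r^1,C_r^2,\dots$ can be chosen in turn. Condition 3 is automatic for smooth networks. For nondegenerate ReLU networks it follows from a bounded input density (Appendix D). Condition 4 is vacuous when $\beta=0$, and i.i.d. streams satisfy it with $\beta=\frac12$.

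For $t\ge16$, define
$$\omega_t=\begin{cases}t^{-\beta},&0\le\beta<\frac12,\\[2pt] \sqrt{(\log\log t)/t},&\beta=\frac12.\end{cases}$$

### 4.2 Cross-Layer Batch-Equivalent Sequential Editing

Each layer maintains four objects:

- a polynomial $Q$, the sum of the current local expansions;
- a buffer of requests whose expansions may still expire;
- an odometer $o$, the distance travelled by the earlier layers;
- a guard ball, with centre $\bar\phi$ and radius $\bar\rho$, in which the earlier layers are expected to remain.

A request is deleted once its expansion is valid on the whole guard ball.

> **Algorithm 1.** The parameters are a warm-up length $N$, radii $\rho_t\in(0,\infty]$ and caps $\kappa_i\in(0,\infty]$. Each layer starts with $Q=0$, an empty buffer, $o=0$, $\phi_0=\bar\phi=0$ and $\bar\rho=\infty$. The first $N$ requests are stored permanently.
>
> At step $t$, for $\ell=1,\dots,L$, set $\phi_t=\hat\theta_t^{<\ell}$ and run the following lines. If $t\le N$, run only line 5.
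>
> 1. If $\|\phi_t-\bar\phi\|>\bar\rho$, stop and report failure. If $\|\phi_t-\bar\phi\|+\rho_t\le\bar\rho$, set $(\bar\phi,\bar\rho)\leftarrow(\phi_t,\rho_t)$.
> 2. Set $o\leftarrow o+\|\phi_t-\phi_{t-1}\|$.
> 3. Remove from the buffer every request whose alarm is smaller than $o$. If $t$ is a power of two, remove all requests. Subtract the polynomials of the removed requests from $Q$.
> 4. For each removed request $z_i$, and for $i=t$, expand $z_i$ at $\phi_t$ and add its polynomial to $Q$. Let $g=\min\{\gamma^\ell(z_i,\phi_t),\kappa_i\}$. If $g\ge2\bar\rho$, delete the request. Otherwise buffer it with its polynomial and the alarm $o+g$.
> 5. Output $\hat\Delta_t^\ell=\operatorname{sol}\big(S^\ell_{\min(t,N)}(\phi_t)+Q(\phi_t)\big)$. Stop and report failure if the matrix is singular.

Layers are processed in order, so $\phi_t$ is final before the expansions of layer $\ell$ are checked.

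**Theorem 4.1 (Cross-Layer Batch Equivalence).** *Suppose $\Gamma=0$, and run Algorithm 1 with $\kappa_i\equiv\infty$.*

*(a) On every stream, every output satisfies $\hat\theta_t=\theta_t$. If $\rho_t\equiv\infty$, the algorithm never reports failure.*

*(b) Under Assumption 4.1, for every $\delta>0$ there are constants $N$ and $c$ such that, with $\rho_t=c\,\omega_t$, the following holds with probability at least $1-\delta$. The algorithm never reports failure. Simultaneously for all $t\ge16$, its first $t$ steps use $O(t\log t)$ replays and $O(t\omega_t)$ memory. The replay bound also holds for $\rho_t\equiv\infty$.*

The proof is in Appendix A. With the alarms kept in a heap, the amortized arithmetic cost is $O(\log^2t)$ per edit.

For independent objectives, take $N=0$ and $\rho_t\equiv\infty$. Every request is then deleted on arrival, and $Q$ is the pair of running sums $\sum k_ik_i^\top$ and $\sum r_ik_i^\top$. Part (a) therefore contains the equivalence theorem of Liu et al. (2026), in their direct batch form.

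### 4.3 Extension to Smooth Networks

Softmax attention, normalization, GELU and SiLU are not piecewise polynomial. For such networks, the caps control the Taylor remainders.

**Theorem 4.2 (Smooth Networks).** *Suppose Assumption 4.1 holds and $\Gamma$ is arbitrary. Let $\eta>1/(p+1)$ and $\kappa_i=i^{-\eta}$. For all $\delta,\varepsilon\in(0,1]$ there are $N$ and $c$ such that, with $\rho_t=c\,\omega_t$, the following holds with probability at least $1-\delta$. Algorithm 1 never reports failure, it uses $O(t^{1+\eta})$ replays in the first $t$ steps, and*
$$\|\hat\theta_t-\theta_t\|\le\varepsilon/t\qquad\text{for all }t\ge1.$$
*If $\eta<\beta$, the replay and memory bounds of Theorem 4.1(b) hold. If, in addition, every $\gamma^\ell$ is at least $1$ on $\Theta^\ell$, then the buffers stay empty, and both the memory and the cost per edit are $O(1)$.*

One edit moves the batch solution by $O(1/t)$, so the error is an arbitrarily small multiple of the scale of a single edit. On i.i.d. streams, quadratic expansions suffice: take $p=2$ and $\eta=0.4$.

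### 4.4 Optimality of the Memory Bound

One real number can encode an entire history, so a lower bound needs a regularity condition on how the state is used.

**Definition 4.2 (Regular Editor).** After step $t$, a regular editor holds a label from a countable set and a real vector of dimension $m_t$. This state includes the model weights. It may depend measurably on the past in any way, and $m_t$ may be random. Once the label, the dimension, the later requests and the random seed are fixed, each later output must be a *countably Lipschitz* function of the vector. This means that its domain is a countable union of sets on each of which it is Lipschitz.

The definition covers every program that uses finitely many arithmetic operations, comparisons, roundings and piecewise continuously differentiable functions per step.

**Theorem 4.3 (Memory Lower Bound).** *There is a ReLU network with two MEMIT-edited layers for which the following holds. For each $\beta\in[0,\frac12]$, there is a stream of independent requests satisfying Assumption 4.1, i.i.d. when $\beta=\frac12$, on which every regular editor has*
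$$\limsup_{t\to\infty}\frac{m_t}{t\,\omega_t}\ge\frac1{720}$$
*almost surely on the event that it is batch-equivalent. If ReLU is replaced by SiLU or GELU, then $m_t\ge t$ for all $t$, almost surely on that event.*

The proof is in Appendix B. The memory in Theorem 4.1 is therefore optimal up to a constant for every $\beta$, including the iterated logarithm. The last statement shows that the constant-memory guarantee of Theorem 4.2 cannot hold with $\varepsilon=0$.

## 5 Stability Analysis

We first revisit a single layer, with $A_s=C+\sum_{i\le s}k_ik_i^\top$. The batch-equivalent and history-regularized updates of Liu et al. (2026) are
$$\Delta_t^{\rm BE}=\sum_{s\le t}r_sk_s^\top A_t^{-1},\qquad \Delta_t^{\rm HR}=\sum_{s\le t}r_sk_s^\top A_s^{-1}.$$
Their Theorem 5.1 bounds these perturbations by $C_rC_k/\alpha$ and $(C_rC_k/\alpha)(1+\log t)$. The factor $C_k$ can be removed, and time-invariant stability extends to dependent layers.

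**Theorem 5.1 (Weight Growth).**

*(a) Suppose $\|r_s\|\le C_r$ for all $s$, and $A_s\succeq\alpha(s+1)I$ for $0\le s\le t$. Then, with no bound on the keys,*
$$\|\Delta_t^{\rm BE}\|\le\frac{C_r}{\sqrt\alpha},\qquad \|\Delta_t^{\rm HR}\|\le\frac{C_r}{\sqrt\alpha}(1+\log t).$$
*Both bounds are asymptotically attained in every dimension.*

*(b) In Theorems 4.1(b) and 4.2, the event of probability at least $1-\delta$ can be chosen so that, for all $t\ge N$,*
$$\|\hat\Delta_t^\ell\|\le\frac{2C_r^\ell}{\sqrt\alpha}\quad\text{for every }\ell,\qquad \|\hat\theta_{t+1}-\hat\theta_t\|=O(1/t).$$

The proof is in Appendix C. The hypothesis on $A_s$ follows from the empirical Gram conditions used in Appendix E of Liu et al. Taking traces in their invertibility condition gives $C_k^2\ge d\alpha$. Part (a) thus improves both of their bounds by the factor $C_k/\sqrt\alpha\ge\sqrt d$.

## 6 Conclusion and Limitations

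Cross-layer dependencies do not prevent efficient batch equivalence. For piecewise-polynomial networks, the batch solution can be maintained exactly with logarithmically many replays per edit and optimal memory. For smooth networks with polynomially decaying drift, constant memory keeps the error below any fixed multiple of $1/t$.

These results are theoretical and concern dependence on the stream length. We report no experiments. With $D$ edited parameters, $Q$ has up to $\binom{D+p}{p}$ matrix coefficients. This is polynomial in $D$ for fixed $p$, but too large for current language models, and the warm-up length also grows with the width. Standard Transformers fall under Theorem 4.2 rather than Theorem 4.1. Finally, the cost bounds require Assumption 4.1, and we do not know whether $O(\log t)$ replays per edit is optimal.

## Appendix A. Derivation of Cross-Layer Batch Equivalence

### A.1 Exactness on Every Stream (Theorem 4.1(a))

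Fix a layer, and suppose the algorithm reaches line 5 at step $t$. Then $Q$ contains exactly one polynomial for each $i$ with $N<i\le t$. Let $s$ be the step of the latest expansion of $z_i$, and let $g$ be the value computed then. We claim that $\|\phi_t-\phi_s\|\le g$.

If $z_i$ is buffered, its alarm has not been passed, so $\|\phi_t-\phi_s\|\le o_t-o_s\le g$. If $z_i$ was deleted, then $g$ is at least the diameter of the guard ball of step $s$. The guard balls are nested and line 1 has not failed, so that ball contains both $\phi_s$ and $\phi_t$. This proves the claim.

Since $g\le\min\{\gamma^\ell(z_i,\phi_s),\kappa_i\}$, inequality (2) gives
$$\big\|S^\ell_{\min(t,N)}(\phi_t)+Q(\phi_t)-S_t^\ell(\phi_t)\big\|\le\tau_N:=\Gamma\sum_{i>N}\kappa_i^{p+1},\tag{3}$$
where $\tau_N=0$ if $\Gamma=0$.

When $\Gamma=0$, line 5 therefore computes $\operatorname{sol}(S_t^\ell(\hat\theta_t^{<\ell}))$. The matrix is invertible because $C^\ell\succ0$. Induction on $\ell$ in (1) gives $\hat\theta_t=\theta_t$. If $\rho_t\equiv\infty$, line 1 cannot fail. $\square$

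### A.2 Regularity of the Stream

From now on Assumption 4.1 holds. Let $\bar F$ bound $\|F^\ell(z,\phi)\|$ over all $\ell$, $z$ and $\phi\in\Theta^\ell$.

We first define a reference point $\theta_\infty$. If $\beta=0$, put $\theta_\infty=0$. If $\beta>0$, letting $t\to\infty$ in condition 4 shows that $\mu$ inherits condition 2. In that case define, in turn,
$$\bar S^\ell=\mathbb E_\mu F^\ell(z,\theta_\infty^{<\ell}),\qquad \Delta_\infty^\ell=\operatorname{sol}(\bar S^\ell).$$
The normal equations give
$$\alpha\|\Delta_\infty^\ell\|^2\le\mathbb E_\mu\|\Delta_\infty^\ell k^\ell\|^2\le\mathbb E_\mu\|r^\ell\|^2\le(C_r^\ell)^2.$$
Hence $\theta_\infty^{<\ell}\in\Theta^\ell$ for every $\ell$, and the recursion is well defined.

**Lemma A.1.** *There is a constant $c_1$ such that, for every $\delta>0$ and some deterministic $t_0$, the following hold with probability at least $1-\delta$ for all $t\ge t_0$, all $\ell$ and all $\phi\in\Theta^\ell$:*

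- **(E1)** $\sum_{i\le t}k^\ell(z_i,\phi)k^\ell(z_i,\phi)^\top\succeq\frac{\alpha t}2I$.
- **(E2)** $\#\{i\le t:\gamma^\ell(z_i,\phi)\le u\}\le c_1(tu+\log t)$ *for all* $u\ge0$.
- **(E3)** *If $\beta>0$, then* $\|S_t^\ell(\theta_\infty^{<\ell})-t\bar S^\ell\|\le c_1t\omega_t$.

*Proof.* We use the maximal Azuma–Hoeffding inequality. It states that a martingale starting at $0$, with increments bounded by $b$, reaches absolute value $y$ within $n$ steps with probability at most $2e^{-y^2/(2nb^2)}$. In each step below the failure probabilities are summable, so their tails total at most $\delta$ for large $t_0$.

**Step 1: (E1).** The function $(\phi,w)\mapsto(w^\top k^\ell(z,\phi))^2$, for unit $w$, takes values in $[0,C_k^2]$ and is Lipschitz uniformly in $z$. Choose a finite net such that rounding to it changes this function by at most $\alpha/4$. At a net point, the sum over $i\le t$ falls below $3\alpha t/4$ with probability at most $2e^{-\alpha^2t/(32C_k^4)}$. A union bound over the net gives (E1).

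**Step 2: (E2).** Fix $\phi$ and $u$, and let $X$ be the count. By condition 3 and successive conditioning,
$$\mathbb Ee^X\le(1+(e-1)Mu)^t\le e^{2Mtu}.$$
Let $D$ be the dimension of $\theta$. Markov's inequality gives
$$\Pr[X\ge2Mtu+(D+3)\log t]\le t^{-D-3}.$$
Take a union bound over a $1/t$-net of $\Theta^\ell$, of size $O(t^D)$, and over $u=j/t$ for $1\le j\le t+1$. The total probability is $O(t^{-2})$.

For general $\phi$ and $u\le1$, round $\phi$ to the net and use $j=\lceil tu\rceil+1$. The margin is 1-Lipschitz, so the count is at most $2M(tu+2)+(D+3)\log t$. For $u>1$ the bound is trivial.

**Step 3: (E3).** Subtract the conditional mean from each entry of $F^\ell(z_i,\theta_\infty^{<\ell})$. This gives martingale increments bounded by $2\bar F$. With $n=2^{j+1}$, the partial sums up to time $n$ stay below $4\bar F\sqrt{n\log j}$ in absolute value, except with probability $2j^{-2}$. Applying this for $2^j\le t<2^{j+1}$ bounds the martingale part by $O(\sqrt{t\log\log t})$.

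By condition 4, the sum of the conditional means differs from $t\bar S^\ell$ by at most $2\bar FC_\mu\sum_{i\le t}i^{-\beta}=O(t^{1-\beta})$. Both terms, and also $\|C^\ell\|$, are $O(t\omega_t)$. $\square$

### A.3 Propagation of Perturbations Across Layers

**Lemma A.2.** *There are constants $c_2,c_3>0$ such that the following hold whenever (E1) holds at time $t$.*

*(a) $\|\Delta_t^\ell\|\le R_\ell/\sqrt2$ for every $\ell$.*

*(b) Let $\tau\le c_2t$ and $m\le L$. Define in turn*
$$\tilde\Delta^\ell=\operatorname{sol}\big(S_t^\ell(\tilde\theta^{<\ell})+E^\ell\big),\qquad \|E^\ell\|\le\tau,\quad \ell\le m.$$
*Then all the inverses exist, $\|\tilde\Delta^\ell\|\le R_\ell$, and $\sum_{\ell\le m}\|\tilde\Delta^\ell-\Delta_t^\ell\|\le c_3\tau/t$.*

*Proof.* (a) By induction, $\theta_t^{<\ell}\in\Theta^\ell$. Let $\mathbf K$ and $\mathbf R$ have the $t$ keys and residuals as columns, and put $A=C^\ell+\mathbf K\mathbf K^\top$. Since $A^{-1}\mathbf K\mathbf K^\top A^{-1}\preceq A^{-1}$, we have the standard ridge estimate
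$$\|\mathbf R\mathbf K^\top A^{-1}\|\le\|\mathbf R\|\,\|A^{-1}\|_2^{1/2}.\tag{4}$$
By (E1), the right side is at most $\sqrt t\,C_r^\ell\sqrt{2/(\alpha t)}=R_\ell/\sqrt2$.

(b) Put
$$a=\frac{4(1+\max_\ell R_\ell)}\alpha,\qquad c_3=La(1+aC_F)^L,\qquad c_2=\min\Big\{\frac\alpha4,\ \frac{\min_\ell R_\ell}{4c_3}\Big\}.$$
Let $e_\ell=\sum_{j\le\ell}\|\tilde\Delta^j-\Delta_t^j\|$, and assume inductively that $\tilde\theta^{<\ell}\in\Theta^\ell$. Write $(A,B)=S_t^\ell(\theta_t^{<\ell})$ and $(\tilde A,\tilde B)=S_t^\ell(\tilde\theta^{<\ell})+E^\ell$.

By (E1), the smallest singular value of $\tilde A$ is at least $\alpha t/2-\tau\ge\alpha t/4$. By condition 1, the two pairs differ by at most $tC_Fe_{\ell-1}+\tau$. The identity
$$\tilde\Delta^\ell-\Delta_t^\ell=\big[(\tilde B-B)-\Delta_t^\ell(\tilde A-A)\big]\tilde A^{-1}$$
now gives $e_\ell\le(1+aC_F)e_{\ell-1}+a\tau/t$. Hence $e_\ell\le c_3\tau/t\le R_\ell/4$. Together with (a), this gives $\|\tilde\Delta^\ell\|\le R_\ell$ and closes the induction. $\square$

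### A.4 Proof of Theorems 4.1(b) and 4.2

Work on the event of Lemma A.1. For Theorem 4.1(b), put $\varepsilon=1$. For $t\ge16$, note that $\omega_t$ is nonincreasing, $t\omega_t$ is nondecreasing, and $\omega_t\ge1/t$.

**Step 1: Motion of the batch solution.** After enlarging $t_0$, there is a constant $c_4$ such that, for $t\ge t_0$,
$$\|\theta_{t+1}-\theta_t\|\le c_3\bar F/t,\qquad \|\theta_t-\theta_\infty\|\le c_4\omega_t.\tag{5}$$
For the first bound, apply Lemma A.2(b) with $E^\ell=F^\ell(z_{t+1},\theta_{t+1}^{<\ell})$. Its norm is at most $\bar F$, by Lemma A.2(a) at time $t+1$.

For the second bound with $\beta>0$, apply Lemma A.2(b) with $E^\ell=t\bar S^\ell-S_t^\ell(\theta_\infty^{<\ell})$, using (E3) and $\omega_t\to0$. For $\beta=0$, it follows from Lemma A.2(a).

**Step 2: Choice of parameters.** Set $c=4(c_4+1)$. Choose $N\ge\max\{t_0,16\}$ with $\tau_N\le\min\{c_2,\varepsilon/c_3\}$. This is possible because either $\Gamma=0$ or $\eta(p+1)>1$.

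Call the caps *inactive* if $\kappa_i\equiv\infty$ or $\eta<\beta$. In that case, enlarge $N$ so that $\kappa_i\ge4\rho_i$ for all $i>N$.

**Step 3: Accuracy and absence of failure.** The outputs are exact for $t\le N$. Suppose the algorithm reaches layer $\ell$ at a step $t>N$, and write $\phi_\infty=\theta_\infty^{<\ell}$. Apply (3) and Lemma A.2(b) to the first $\ell-1$ layers. This gives $\phi_t\in\Theta^\ell$ and $\|\phi_t-\theta_t^{<\ell}\|\le\varepsilon/t$. By (5),
$$\|\phi_t-\phi_\infty\|\le\rho_t/4.\tag{6}$$

At step $N+1$, the guard becomes $(\phi_{N+1},\rho_{N+1})$. At a later step it equals $(\phi_s,\rho_s)$ for some $N<s<t$. By (6), $\|\phi_t-\phi_s\|\le\rho_s/2$, so line 1 does not fail. The guard is also replaced whenever $\rho_t\le\rho_s/2$. Hence, after line 1,
$$\bar\rho\le2\rho_t.\tag{7}$$

Now (3) holds for layer $\ell$, and Lemma A.2(b) shows that line 5 does not fail. By induction over steps and layers, the algorithm never fails and $\|\hat\theta_t-\theta_t\|\le\varepsilon/t$. With $c_5=c_3\bar F+2$, (5) also gives
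$$\|\hat\theta_{t+1}-\hat\theta_t\|\le c_5/t\qquad(t\ge N).\tag{8}$$

**Step 4: Memory.** Suppose the caps are inactive. If $z_i$ is buffered at step $s$, then (7) gives $g<4\rho_s\le4\rho_i\le\kappa_i$. Therefore
$$g=\gamma^\ell(z_i,\phi_s)<4\rho_s.\tag{9}$$
The buffer is re-expanded at every power of two. So each request in the buffer at time $t$ was last expanded at some $s\ge t/2$, and then $\rho_s\le2\rho_t$. By (6) and (9),
$$\gamma^\ell(z_i,\phi_\infty)\le5\rho_s\le10\rho_t.$$
By (E2), the buffer has at most $c_1(10t\rho_t+\log t)=O(t\omega_t)$ entries. Each entry, and the rest of the state, has constant size.

In Theorem 4.2, suppose also that all margins are at least $1$. A new request then has $g=\kappa_t\ge4\rho_t\ge2\bar\rho$, so it is deleted on arrival and the buffer stays empty.

**Step 5: Replays.** Fix a layer and a block of steps $[T,2T)$, where $T$ is a power of two. New requests, the $N$ permanent requests and the re-expansion at step $T$ cost $O(T)$ replays. It remains to count the replays caused by alarms.

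Put $g_i(\phi)=\min\{\gamma^\ell(z_i,\phi),\kappa_i\}$. If the caps are inactive, put $g_i(\phi)=\gamma^\ell(z_i,\phi)$ instead; by (9), this gives the same alarms. In both cases $g_i$ is 1-Lipschitz. Let $\lambda=2c_5/T$.

Suppose an alarm causes $z_i$ to be replayed at step $s'\in(T,2T)$. Let $s\ge T$ be the step of its previous expansion. By (8),
$$g_i(\phi_s)<o_{s'}-o_s\le c_5(s'-s)/T.$$
Using (8) again, $g_i(\phi_n)\le\lambda(s'-s)$ for every $n\in[s,s')$. Thus
$$\sum_{n=s}^{s'-1}\min\{1,\lambda/g_i(\phi_n)\}\ge1.$$
For a fixed request, these intervals $[s,s')$ are disjoint. The number of alarm replays in the block is therefore at most
$$\sum_{\substack{T\le n<2T\\ n>N}}\ \sum_{i\le n}\min\{1,\lambda/g_i(\phi_n)\}.\tag{10}$$

Property (E2) is uniform in $\phi$, so it applies at the data-dependent point $\phi_n$:
$$\begin{aligned}\sum_{i\le n}\min\Big\{1,\frac{\lambda}{\gamma^\ell(z_i,\phi_n)}\Big\}&=\int_0^1\#\{i\le n:\gamma^\ell(z_i,\phi_n)\le\lambda/y\}\,dy\\&\le2+\int_{1/T}^1c_1\Big(\frac{4c_5}y+\log 2T\Big)dy=O(\log 2T).\end{aligned}$$
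With inactive caps, (10) is therefore $O(T\log 2T)$. Otherwise the caps add at most $\sum_{i\le n}\lambda i^\eta=O(T^\eta)$ to each inner sum, and (10) is $O(T^{1+\eta})$. Summing over dyadic blocks and layers proves the replay bounds.

Finally, suppose $\Gamma=0$ and $\rho_t\equiv\kappa_i\equiv\infty$. Then (8) follows directly from exactness and (5), so this step applies unchanged. $\square$

## Appendix B. Tightness of the Memory Bound (Theorem 4.3)

**Step 1: The network.** Let $\sigma$ be ReLU, SiLU or GELU. The hidden state lies in $\mathbb R^2$, and each layer has one unit with pretrained output weight zero:
$$h^0=(x,0),\qquad h^\ell=h^{\ell-1}+\Delta^\ell k^\ell,\qquad k^1=1,\qquad k^2=\sigma(h^1_1).$$
The constant key comes from a unit with zero input weights and a suitable bias. Take $C^1=C^2=1$ and the target $v=h^0+2(\xi,y)$.

All the variables $x_i,y_i,\xi_i$ are independent. Here $x_i$ is uniform on $[-8,8]$, $y_i$ is uniform on $[-1,1]$, and $\xi_i\in\{\pm1\}$. If $\beta=\frac12$, every sign is fair. If $\beta<\frac12$, then $\xi_1$ is fair and
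$$\mathbb E\xi_s=(-1)^j2^{-(j+1)\beta}\qquad\text{for }2^j<s\le2^{j+1},\ j\ge0.$$

MEMIT has $r^1=(\xi,y)$, so
$$\Delta_s^1=(a_s,b_s)=\frac1{s+1}\sum_{i\le s}(\xi_i,y_i).$$
Given $\Delta^1=(a,b)$, the second layer has $k^2=\sigma(x+a)$ and $r^2=(2\xi-a,2y-b)$. Put $k_{si}=\sigma(x_i+a_s)$. The second coordinate $Y_s$ of $\Delta_s^2$ satisfies
$$Y_s\Big(1+\sum_{i\le s}k_{si}^2\Big)=\sum_{i\le s}(2y_i-b_s)k_{si}.\tag{11}$$

Assumption 4.1 holds with $\alpha=1$ and $C_r^1=\sqrt2$. Indeed, $|a|<3$ on $\Theta^2$, and $\sigma(u)\ge0.8u$ for $u\ge2$. Hence
$$\mathbb E\,\sigma(x+a)^2\ge\frac1{16}\int_2^5(0.8u)^2\,du>1.$$
For ReLU, take $\Gamma=0$, $p=2$, $\gamma^1=\infty$ and $\gamma^2=|x+a|$, which gives $M=1/8$. Condition 4 holds with $C_\mu=1$, where $\mu$ is the law with a fair sign.

**Step 2: Memory is at least a rank.** Let $n_t$ be the rank of the matrix $(k_{si})_{s>t,\,i\le t}$. It depends only on the $x_i$ and $\xi_i$. We claim that $m_t\ge n_t$ almost surely on the event of batch equivalence.

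Condition on the seed and on all variables except $y_1,\dots,y_t$. Choose a set $J$ of $n_t$ linearly independent rows. The vector
$$G=\Big(\sum_{i\le t}k_{si}y_i\Big)_{s\in J}$$
then has a density on $\mathbb R^{n_t}$. By (11), $G$ is a fixed affine function of $(b_s,Y_s)_{s\in J}$, and a batch-equivalent editor outputs these numbers.

If $m_t<n_t$, Definition 4.2 therefore places $G$ in a fixed countable union of Lipschitz images of subsets of spaces $\mathbb R^m$ with $m<n_t$. This union has Lebesgue measure zero. Fubini's theorem and a union bound over $t$ prove the claim.

**Step 3: The first layer sweeps a long interval.** Let $t=2^j$ and $X_t=\sum_{i\le t}\xi_i$. Then
$$a_{2t}-a_t=\frac{X_{2t}-X_t}{2t+1}-\frac{tX_t}{(t+1)(2t+1)}.\tag{12}$$
We show that, almost surely,
$$|a_{2t}-a_t|\ge\omega_t/10\qquad\text{for infinitely many }t=2^j.\tag{13}$$

Suppose $\beta<\frac12$. The expected sums over dyadic blocks alternate in sign and increase in magnitude. So $(-1)^j\mathbb EX_t\le0$, and the expectations of the two terms in (12) do not cancel. This gives
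$$|\mathbb E(a_{2t}-a_t)|\ge(2t)^{-\beta}/3\ge\omega_t/5.$$
The variance of (12) is at most $1/t$. By Chebyshev's inequality, the inequality in (13) fails with probability at most $100t^{2\beta-1}$. This is summable over $t=2^j$, so the Borel–Cantelli lemma gives (13).

Suppose $\beta=\frac12$. Consider the event that $|X_{2t}-X_t|\ge\sqrt{t\log j}$ and $(X_{2t}-X_t)X_t\le0$. By the Berry–Esseen theorem, its probability given $\xi_1,\dots,\xi_t$ is at least
$$1-\Phi(\sqrt{\log j})-2^{-j/2},$$
where $\Phi$ is the standard normal distribution function. This has order $(j\log j)^{-1/2}$, so its sum diverges. By Lévy's conditional Borel–Cantelli lemma, the event occurs infinitely often almost surely. On this event, (12) gives $|a_{2t}-a_t|\ge\omega_t/3$.

**Step 4: The rank for ReLU.** Condition on signs for which (13) holds, and take such a $t$. Let $I\subset[-1,1]$ be the interval between $a_t$ and $a_{2t}$. Place $q=\lfloor t|I|/6\rfloor$ consecutive pairs of disjoint open cells in $I$, each cell of length $3/t$.

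For $s\ge t$,
$$|a_{s+1}-a_s|=\frac{|\xi_{s+1}-a_s|}{s+2}<\frac2t.$$
So every cell contains some $a_s$ with $t<s<2t$.

Call a pair *occupied* if its left cell contains $-x_i$ for some $i\le t$. List the occupied pairs from left to right. For the $u$-th pair, choose such an index $i_u$, and choose $s_u>t$ with $a_{s_u}$ in its right cell. Then $k_{s_w i_u}>0$ exactly when $u\le w$, and the other entries vanish. This submatrix is triangular with a nonzero diagonal. Hence $n_t$ is at least the number of occupied pairs.

Put $\pi=3/(16t)$. Each pair is occupied with probability $1-(1-\pi)^t>1/6$. The occupancy indicators are pairwise nonpositively correlated, because $(1-2\pi)^t\le(1-\pi)^{2t}$. Their sum therefore has variance at most $q/4$. By Chebyshev's inequality, it is below $q/12$ with probability at most $36/q$.

Along (13), $q\ge\lfloor t\omega_t/60\rfloor$, so these probabilities are summable over large dyadic $t$. By the Borel–Cantelli lemma, $\limsup n_t/(t\omega_t)\ge1/720$ almost surely. Step 2 now gives the ReLU statement.

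**Step 5: The rank for SiLU and GELU.** Suppose $f(a)=\sum_{i\le t}w_i\sigma(x_i+a)$ vanishes at $a_s$ for all $s>t$. The increments of $a_s$ are nonzero and tend to zero, so these points form an infinite bounded set. Since $f$ is real analytic on $\mathbb R$, it vanishes identically.

The function $\sigma''$ is integrable and has integral $1$. Taking the Fourier transform of $f''$ therefore shows that $\sum_iw_ie^{\mathrm i\zeta x_i}=0$ for all $\zeta$ near $0$. The $x_i$ are almost surely distinct, so $w=0$. Thus $n_t=t$, and Step 2 completes the proof. $\square$

## Appendix C. Proof of the Stability Bounds (Theorem 5.1)

### C.1 Upper Bounds

**(1) Batch-Equivalent Editing.** By (4),
$$\|\Delta_t^{\rm BE}\|\le\frac{\sqrt t\,C_r}{\sqrt{\alpha(t+1)}}\le\frac{C_r}{\sqrt\alpha}.$$

**(2) History-Regularized Editing.** The Sherman–Morrison formula gives a telescoping inequality that is standard in online regression:
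$$A_s^{-1}k_sk_s^\top A_s^{-1}=\frac{A_{s-1}^{-1}-A_s^{-1}}{1+k_s^\top A_{s-1}^{-1}k_s}\preceq A_{s-1}^{-1}-A_s^{-1}.$$
Fix a matrix $U$ with $\|U\|=1$, and put $x_s=\|UA_s^{-1}k_s\|$. For $1\le m\le t$,
$$\sum_{s=m}^tx_s^2\le\operatorname{tr}(UA_{m-1}^{-1}U^\top)\le\frac1{\alpha m}.$$
Let $H_t=\sum_{m\le t}1/m\le1+\log t$. Summing over $m$ gives $\sum_ss\,x_s^2\le H_t/\alpha$. By the Cauchy–Schwarz inequality,
$$\langle U,\Delta_t^{\rm HR}\rangle\le C_r\sum_sx_s\le C_r\Big(H_t\sum_ss\,x_s^2\Big)^{1/2}\le\frac{C_rH_t}{\sqrt\alpha}.$$
Maximizing over $U$ proves the bound.

**(3) Cross-Layer Editing.** Part (b) follows from (3), Lemma A.2(b) and (8).

### C.2 Tightness

Take $C=d\alpha I$. Let the keys cycle through the standard basis vectors scaled by $\sqrt{d\alpha}$, and let every residual equal one fixed vector of norm $C_r$. Then
$$A_s\succeq d\alpha(1+\lfloor s/d\rfloor)I\succeq\alpha(s+1)I.$$
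At $t=md$, direct computation gives
$$\|\Delta_t^{\rm BE}\|=\frac m{m+1}\cdot\frac{C_r}{\sqrt\alpha},\qquad \|\Delta_t^{\rm HR}\|=(H_{m+1}-1)\frac{C_r}{\sqrt\alpha}.$$
The ratio of each expression to its upper bound tends to $1$ as $m\to\infty$. $\square$

## Appendix D. Examples

**Piecewise-Polynomial Networks.** Suppose the requests are bounded, and let $u_j(z,\phi)$ be the inputs of the ReLUs. Let $\Lambda$ be a common Lipschitz constant in $\phi$ on the 1-neighbourhood of $\Theta^\ell$. Define
$$\gamma^\ell(z,\phi)=\min\Big\{1,\ \min_j|u_j(z,\phi)|/\Lambda\Big\}\quad\text{for }\phi\in\Theta^\ell,$$
and $\gamma^\ell=0$ elsewhere. No ReLU input crosses zero within this distance of $\phi$. Freezing each ReLU as the identity or as zero therefore gives a polynomial satisfying (2) with $\Gamma=0$. For a stack of residual ReLU blocks, the frozen keys and residuals are affine in each earlier $\Delta^j$, so $p=2(L-1)$ suffices.

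**The Margin Condition.** Consider such a ReLU stack. Suppose that, given the past, each input has a uniformly bounded density supported in a fixed ball. Suppose also that none of the finitely many frozen affine maps $x\mapsto u_j(x,\phi)$ is identically zero for $\phi\in\Theta^\ell$.

By compactness, the coefficient vectors of these maps are bounded away from zero. Each map has absolute value at most $u$ only on a subset of the ball of volume $O(u)$, which gives condition 3.

When $\beta>0$, nondegeneracy is needed only at $\theta_\infty^{<\ell}$. It extends to a neighbourhood of that point by continuity. By (6), the proof uses (E2) only in this neighbourhood once $N$ is large.

**Smooth Networks.** Take $\gamma^\ell=1$ on $\Theta^\ell$ and $0$ elsewhere, and let $P$ be the Taylor polynomial of degree $p$. For bounded requests, Taylor's theorem and compactness give a finite $\Gamma$. This covers Transformers with bounded prompt length, GELU or SwiGLU blocks, and normalization with a positive stabilizing constant.

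**The Error of Frozen Pairs.** Take the i.i.d. instance of Appendix B, but with $k^2\equiv1$. The fixed-target editor in Appendix H of Liu et al. (2026) records each pair when its request arrives. In the first coordinate of layer 2, it thus uses the residual $2\xi_i-a_i$, while the batch editor uses $2\xi_i-a_t$. The two outputs differ by
$$\frac1{t+1}\sum_{j\le t}\xi_j\Big(\frac t{t+1}-\sum_{i=j}^t\frac1{i+1}\Big).$$
The mean square of this difference is
$$\frac{1+o(1)}t\int_0^1(1+\log u)^2\,du=\frac{1+o(1)}t.$$
The root-mean-square error is therefore of order $t^{-1/2}$, as stated in Table 1.
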